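# Universal Inputs Under Actuator Errors: Hardness of Robust Persistency of Excitation and of Errors-in-Variables Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakouri, van Waarde, and Camlibel showed that an input yields complete data on every controllable system of a given order exactly when it passes a Hankel rank test. We ask whether an exact and efficient test still exists when the input is applied with a bounded error. For errors of bounded energy, we prove that the exact test is coNP-hard for every fixed number $m\ge2$ of inputs. The same reduction shows that exact least-squares errors-in-variables identification of single-input single-output systems is NP-hard. If $m$ is unrestricted, the largest tolerable error is NP-hard to approximate within any constant factor. For errors of bounded amplitude, the test is strongly coNP-hard already for one input. On the positive side, a linear matrix inequality determines the tolerable Euclidean error within a polynomial factor. The exact Euclidean problem for one input remains open.

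## I. Introduction

Willems et al.'s fundamental lemma [1] turns a rank condition on an input into a guarantee about the resulting data: they span all trajectories of a given length. Shakouri, van Waarde, and Camlibel [2] proved that no weaker condition gives this guarantee for all controllable systems. Such *universal* inputs can therefore be recognized by Gaussian elimination.

Universality in the presence of noise was left open in [2]. Sufficient conditions based on singular values are available [3], [4]. The simplest form of the problem arises when the applied input differs from the commanded one, for instance through quantization or an imperfect actuator. This version needs no prior bounds on the system, and it leads to the following question:

> *Is there an exact and efficient test for an input to remain universal under all errors of a given size?*

By the converse in [2], the answer is governed by the distance from the input to the signals that are not persistently exciting. Computing this distance is also a central problem of system identification, where it is called global total least squares, errors-in-variables identification, or Hankel low-rank approximation [5], [6]. It is usually treated by local optimization or by relaxations that are exact for small noise [7].

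Related problems are known to be NP-hard when matrix entries vary independently in intervals [8], [9] or carry freely chosen weights [10]. Those reductions do not respect the Hankel structure, and structure can matter: for a square scalar Hankel matrix, the structured distance to singularity in the spectral norm is simply the least singular value [11]. We know of no earlier hardness proof for the Hankel problem with a fixed number of channels and the unweighted Euclidean norm.

Our main result is that this problem is NP-hard for two channels (Theorem 4). Consequently, so is errors-in-variables identification with one input and one output (Corollary 9). We also prove constant-factor inapproximability for an unrestricted number of inputs (Theorem 10) and hardness for one input under amplitude bounds (Theorem 11). Finally, we give a convex test that is sufficient, and necessary up to a polynomial factor (Theorem 12).

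Section II formulates the problem, and Section III proves the main theorem. The other results are in Section IV. Sections V and VI contain examples and conclusions.

#### Notation

We write $[a,b]$ for an integer interval when it indexes times or exponents. For a signal $u(0),\dots,u(T-1)\in\mathbb R^m$, the block Hankel matrix $\mathcal H_k(u)$ has blocks $u(i+j)$, with $i\in[0,k-1]$ and $j\in[0,T-k]$. The signal is *persistently exciting of order $k$* if this matrix has full row rank.

We identify $u$ with the polynomial $\sum_tu(t)z^t$. All Laurent polynomials have real coefficients. The symbol $\int$ denotes the mean over the unit circle, $g^*$ the conjugate transpose, and $|g|$ the pointwise Euclidean norm. Thus $\langle g,h\rangle=\int g^*h$ is the Euclidean inner product of the coefficients, with norm $\|g\|$. If $g$ has at most $k$ terms, then $|g|^2\le k\|g\|^2$ on the circle.

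Rational numbers are encoded in binary.

## II. Problem Statement

Consider systems
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1}$$
with $n$ states, $m$ inputs, and a fixed positive number of outputs. Following [2], an input is *universal for determining the $L$-restricted behavior* if, for every controllable system (1) and every initial state, the columns of $\begin{bmatrix}\mathcal H_L(u)\\ \mathcal H_L(y)\end{bmatrix}$ span all input-output trajectories of length $L$.

**Proposition 1** ([2, Thm. 4]). *An input is universal for determining the $L$-restricted behavior if and only if it is persistently exciting of order $k=n+L$.*

**Definition 2.** An input $u$ is *$E$-robustly universal* if $u-w$ is universal for every $w$ with $\|w\|^2\le E$. Its *radius* of order $k$ is
$$\rho_k(u):=\min\{\|w\| : u-w\text{ is not persistently exciting of order }k\}.$$

The minimum exists because rank deficiency is a closed condition. By Proposition 1, $u$ is $E$-robustly universal exactly when $\rho_{n+L}(u)^2>E$.

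The radius also governs unmeasured disturbances that enter through $B$. By [2, Cor. 7], the states $x(0),\dots,x(T)$ span $\mathbb R^n$ for all controllable systems, all initial states, and all such disturbances of energy at most $E$ exactly when $\rho_n(u)^2>E$.

Since $\|\mathcal H_k(w)\|_F\le\sqrt k\|w\|$, the condition $\sigma_{mk}(\mathcal H_k(u))^2>kE$ is sufficient for robust universality. It can be exponentially conservative.

**Example 3.** Let $m=1$, $k=2r+1$, $N=10k$, $T=2N-1$, and $u(t)=\sum_{|j|\le r}\cos(2\pi jt/N)$. Multiplying by the coefficient vector of $(z-1)^{k-1}$ gives
$$\sigma_k(\mathcal H_k(u))\le k\sqrt T\,3^{1-k}.$$
On the other hand, $\mathcal H_N(u)$ has $k$ singular values equal to $N$. If $u-w$ is not persistently exciting of order $k$, then the $N-k+1$ shifts of a left kernel vector show that $\operatorname{rank}\mathcal H_N(u-w)<k$. Hence $N\le\sqrt N\|w\|$, and $\rho_k(u)\ge\sqrt N$.

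We say that $\eta\in\mathbb R^m[z]$, of degree less than $k$, *annihilates* a signal $v$ if
$$\langle v,F\eta\rangle=0\quad\text{for all }F\in\mathbb R[z]\text{ with }\deg F\le T-k.\tag{2}$$
This says that the coefficient vector of $\eta$ lies in the left kernel of $\mathcal H_k(v)$.

## III. Main Results

**Theorem 4.** *Fix $m\ge2$ and $L\ge1$. Given $n$, a rational input $u$, and a rational $E$, it is NP-hard to decide whether $\rho_{n+L}(u)^2\le E$. Hence deciding $E$-robust universality is coNP-hard.*

A polynomial keeps its modulus on the unit circle when a factor $1+az$ is replaced by $z+a$. We construct an input whose nearly optimal annihilators are close to the exponentially many polynomials obtained in this way. A small perturbation of the input then selects the best of them, and this selection encodes PARTITION. Root reflection is the classical ambiguity of one-dimensional phase retrieval [12], a problem whose complexity was studied in [13].

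The proof uses four lemmas. The first two set up a problem on the unit circle, and the last two transfer it to finite data.

PARTITION asks whether positive integers $x_1,\dots,x_d$ can be split into two groups of equal sum. It is NP-complete [14]. With $X=\sum_i x_i$, define the distinct integers
$$\omega_{2i-1}=2^iX,\qquad \omega_{2i}=2^iX+x_i,\qquad i\in[1,d].$$
An equal-sum split of the $\omega_i$ must separate every pair, since otherwise the largest unseparated pair would outweigh the remaining imbalance. Such a split therefore exists exactly when the instance is positive, and it then has $d$ elements on each side.

Let $\ell$ be the least integer that satisfies $2^\ell\ge\sum_i\omega_i$ and exceeds a sufficiently large constant depending on $m$ and $L$. Then $d\le\ell$, and $\ell$ is polynomial in the size of the instance. In this section, implied constants depend only on $m$.

Put $a_i=2^{-3\ell}\omega_i$ and $a=\sum_ia_i\le2^{-2\ell}$. Let $\mathcal F$ be the space of scalar Laurent polynomials with exponents in $[-d,d]$. For $S\subseteq[1,2d]$, define
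$$f_S=z^{-d}\prod_{i\in S}(z+a_i)\prod_{i\notin S}(1+a_iz),\qquad W=\prod_i(1+a_iz)(1+a_i/z).$$
Then $f_S\in\mathcal F$. On the circle, $|f_S|^2=W$ and $\frac12\le W\le2$. Finally, set
$$\beta=2^{-\ell^3},\qquad\theta=1+\frac{a^2}4-2^{-6\ell-3},\qquad\Psi(f)=\big\||f|^2-W\big\|^2-\beta\Big(\int f-\theta\Big).$$

**Lemma 5.** *If the instance is positive, then $\Psi(f_S)\le-\beta^2$ for some $S$. If it is negative, then $\Psi(f)\ge\beta^2$ for all $f\in\mathcal F$.*

*Proof.* Write $a_S=\sum_{i\in S}a_i$. Expanding the product shows that $0\le\int f_S\le2a$ if $|S|\ne d$, and that
$$\int f_S=1+\frac{a^2}{4}-\Big(a_S-\frac a2\Big)^2+r_S,\qquad0\le r_S\le2a^4,$$
if $|S|=d$. The square in this formula is either zero or at least $2^{-6\ell-2}$. For a positive instance, some $S$ thus has $\int f_S\ge\theta+2^{-7\ell}$, which proves the first claim. For a negative instance,
$$\Big|\int f_S\Big|\le\theta-2^{-7\ell}\quad\text{for all }S.\tag{3}$$

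Suppose that the instance is negative and $\Psi(f)<\beta^2$. Put $\xi=\||f|^2-W\|$. Since $|\int f|\le\|f\|\le\sqrt{2+\xi}$, we get $\xi=O(\sqrt\beta)$. Evaluating $f(z)f(1/z)-W(z)$ at the root $-a_i$ of $W$ gives
$$|f(-a_i)f(-1/a_i)|\le2^{O(\ell^2)}\xi.$$
For each $i$, one of the two factors has modulus at most $2^{O(\ell^2)}\sqrt\xi$. Hence there is an $S$ such that $|f|$ obeys this bound at all $2d$ roots of $z^df_S$.

These roots have modulus at most $2^{3\ell}$ and mutual distances at least $2^{-3\ell}$. By Lagrange interpolation, a polynomial $r$ with $\deg r<2d$ and $\|r\|\le2^{O(\ell^2)}\sqrt\xi$ agrees with $z^df$ at all of them. Therefore $f-z^{-d}r$ is a real multiple of $f_S$. Since $|\|f\|^2-\|f_S\|^2|\le\xi$, it follows that $f$ is within $2^{O(\ell^2)}\beta^{1/4}$ of $f_S$ or $-f_S$. By (3), $\int f\le\theta-\beta$. This gives $\Psi(f)\ge\beta^2$, a contradiction. ∎

Next, we realize $\Psi$ as the leading term of a misfit. Set
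$$N=\ell^3,\qquad k=N+1,\qquad\lambda=\beta^2,\qquad\varepsilon=\lambda^2,\qquad\delta=\tfrac9{1024}\beta\lambda^3,$$
$$q=5z^N-3,\qquad b=4+\tfrac9{32}\varepsilon W,\qquad E=\|b\|^2-\tfrac9{128}\varepsilon^2\big(\|W\|^2+\beta\theta\big).$$
Note that $E=16+O(\varepsilon)$. Define two pulses with $m$ components,
$$g_1=\big(b,\,-\delta z^{N-d}q(1/z),\,0,\dots,0\big)^\top,\qquad g_2=(0,\,q,\,0,\dots,0)^\top.$$
For $\eta\ne0$, let
$$J(\eta)=\int\frac{|\eta^*g_1|^2+|\eta^*g_2|^2}{|\eta|^2}.$$
We study $J$ on the space
$$\mathcal K=\{(\alpha q,\,z^{N-d}\varphi,\,0,\dots,0)^\top:\alpha\in\mathbb R,\ \varphi\in\mathcal F\}.$$

**Lemma 6.**

*(a) If the instance is positive, then for some $S$ the element $\eta\in\mathcal K$ with $\alpha=1$ and $\varphi=\lambda f_S$ satisfies $4\le|\eta|^2\le65$ and $J(\eta)\le E-\beta^{10}/20$.*

*(b) If $\eta\in\mathcal K\setminus\{0\}$ and $J(\eta)\le16+\ell^{-2}$, then $4\alpha^2\le|\eta|^2\le65\alpha^2$. If the instance is also negative, then $J(\eta)\ge E+\beta^{10}/20$.*

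*Proof.* The function $c=|q|^2=34-30\operatorname{Re}z^N$ takes values between $4$ and $64$, and
$$\int c=34,\qquad\int\frac1c=\frac1{16},\qquad\int\frac1{c^2}=\frac{17}{2048}.$$
Thus $\psi=16/c-1$ satisfies $\int\psi=0$ and $\int\psi/c=9/128$.

If $\alpha=0$, then $J\ge34$. Otherwise we scale $\eta$ so that $\alpha=1$, and put $P=|\varphi|^2$ and $p=\max P$. Then $|\eta|^2=c+P$ and
$$J(\eta)=\int h(c,P)+\int\frac c{c+P}\big(b^2-16-2\delta b\operatorname{Re}\varphi+\delta^2P\big),\tag{4}$$
where
$$h(c,P)=\frac{c(16+P)}{c+P}=16-\psi P+\frac{\psi P^2}{c+P}.\tag{5}$$

*Step 1: a global estimate.* The second integral in (4) is $O(\varepsilon)$, uniformly in $\varphi$. For a constant $x\ge0$, we have
$$\begin{aligned}\bar h(x):=\int h(c,x)&=16+x^2\int\psi\Big(\frac1{c+x}-\frac1{16+x}\Big)\\&=16+x^2\int\frac{(16-c)^2}{c(c+x)(16+x)}\ \ge\ 16+\frac{18x^2}{(64+x)^2}.\end{aligned}$$
In terms of $s=1/(1+P)$, we have $h=c(1+15s)/(1+(c-1)s)$, which is Lipschitz in $s$ with an absolute constant. The trigonometric polynomial $P$ has degree at most $2d$, so $s$ has total variation at most $4d$ on the circle. Freezing $P$ on each of the $N$ periods of $c$ therefore gives
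$$\int h(c,P)=\int\bar h(P)+O(d/N).$$

If $J(\eta)\le16+\ell^{-2}$, it follows that $\int P^2/(64+P)^2=O(\ell^{-2})$. By Bernstein's inequality, $P\ge p/2$ on an arc of length $1/(2d)$. Hence
$$p=O(\ell^{-1/2}),\tag{6}$$
which proves the first claim in (b).

*Step 2: a local expansion.* Suppose that $p\le1$. If $G$ is a continuous function of $z^N$ and $Q$ is a trigonometric polynomial of degree less than $N$, then $\int GQ=\int G\int Q$. We apply this with $Q=P$, $P^2$, and $WP$. Using (5) and $b^2=16+\frac94\varepsilon W+O(\varepsilon^2)$, we obtain
$$\begin{aligned}\int h(c,P)&=16+\tfrac9{128}\|P\|^2+O(p\|P\|^2),\\\int\frac{c(b^2-16)}{c+P}&=\|b\|^2-16-\tfrac9{64}\varepsilon\int WP+O(\varepsilon^2p+\varepsilon\|P\|^2).\end{aligned}$$
The remaining terms of (4) sum to
$$-8\delta\int\varphi+O\big(\delta(p+\varepsilon)\|P\|^{1/2}+\delta^2p\big).$$
Since $\delta\le\varepsilon^{3/2}$, we have $\delta\|P\|^{1/2}\le\varepsilon^2+\|P\|^2$. With $f=\varphi/\lambda$ and $Z=\||f|^2\|=\|P\|/\varepsilon$, these estimates combine to
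$$J(\eta)=E+\varepsilon^2\Big(\tfrac9{128}\Psi(f)+O\big((p+\varepsilon)(1+Z^2)\big)\Big).\tag{7}$$

*Step 3: conclusion.* For (a), take $f=f_S$ from Lemma 5. Then $p\le2\varepsilon$ and $Z\le2$. As $\varepsilon=\beta^4$, (7) gives the claim.

For (b), suppose that the instance is negative. If $Z\ge10$, then $\Psi(f)\ge(Z-2)^2-\sqrt Z\ge Z^2/2$, and (6) and (7) give $J\ge E+\varepsilon^2$. If $Z<10$, then $p\le\sqrt{4d+1}\,\|P\|=O(\sqrt\ell\,\varepsilon)$. The error term inside (7) is then $o(\beta^2)$, and Lemma 5 completes the proof. ∎

The next lemma compares such integrals with projections over a finite horizon. Part (a) holds even when $\zeta$ has roots on the circle. Its averaging argument is related to leverage bounds for exponential sums [15].

**Lemma 7.** *Let $K,\nu\ge1$ be integers. Let $g$ be a vector Laurent polynomial with exponents in $[-K,K]$, and let $\zeta\ne0$ be a vector polynomial of degree at most $K$. Put $V=|\zeta^*g|^2/|\zeta|^2$ and $G=\max|g|^2$. Let $\Pi$ be the orthogonal projection onto the span of the $z^t\zeta$ with $|t|\le(\nu+2)K$.*

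*(a) We have $\|\Pi g\|^2\ge\int V-4G/\nu$.*

*(b) If $0<c_1\le|\zeta|^2\le c_2$, then $\|\Pi g\|^2\ge\int V-G(1-c_1/c_2)^\nu$.*

*Proof.* (a) Let $\tau=\nu K$, and let $F_1\zeta,\dots,F_\tau\zeta$ be an orthonormal basis of the span of $\zeta,\dots,z^{\tau-1}\zeta$. The function $\kappa=\tau^{-1}\sum_i|F_i\zeta|^2$ has mean one.

Evaluation at a point $z$ of the circle, in the unit direction $\zeta(z)/|\zeta(z)|$, has squared norm $\tau+K$ on polynomials of degree less than $\tau+K$. Bessel's inequality therefore gives $\kappa\le1+1/\nu$. Hence $\int(1-\kappa)_+=\int(\kappa-1)_+\le1/\nu$, and $\int\kappa V\ge\int V-G/\nu$.

By Parseval's identity,
$$\tau\int\kappa V=\sum_{j\in\mathbb Z}\sum_i\langle g,z^jF_i\zeta\rangle^2.$$
Only the $\tau+3K$ indices $j\in[-\tau-2K+1,K]$ contribute. For each of them, the inner sum is at most $\|\Pi g\|^2$. Thus $\|\Pi g\|^2\ge\frac\nu{\nu+3}\int\kappa V$, which implies (a).

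(b) Define the Laurent polynomial
$$R=\frac1{c_2}\sum_{i=0}^{\nu-1}\Big(1-\frac{|\zeta|^2}{c_2}\Big)^i,\qquad\text{so that}\qquad0\le1-R|\zeta|^2\le(1-c_1/c_2)^\nu.\tag{8}$$
With $F=R\zeta^*g$, the signal $F\zeta$ lies in the range of $\Pi$. Therefore
$$\|\Pi g\|^2\ge2\langle g,F\zeta\rangle-\|F\zeta\|^2=\int V\big(1-(1-R|\zeta|^2)^2\big),$$
which implies (b). ∎

The last lemma shows that a large component of a signal imposes linear constraints on the annihilators of all nearby signals.

**Lemma 8.** *Given rational signals $v\ne0$ and $u^\circ$ and rationals $E',\mu>0$, one can compute in polynomial time an integer $M$ with the following property. If $\|w\|^2\le E'$ and $\eta$ is a unit-norm annihilator of $Mv+u^\circ-w$, then $\eta$ is within $\mu$ of an annihilator of $v$.*

*Proof.* Let $\sigma$ be the least positive singular value of $\mathcal H_k(v)$. The distance in question is at most
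$$\frac{\|\eta^\top\mathcal H_k(v)\|}{\sigma}=\frac{\|\eta^\top\mathcal H_k(u^\circ-w)\|}{M\sigma}\le\frac{\sqrt k\,(\|u^\circ\|+\sqrt{E'})}{M\sigma}.$$
A positive rational lower bound on $\sigma$ is obtained in polynomial time from the characteristic polynomial of $\mathcal H_k(v)\mathcal H_k(v)^\top$ and Cauchy's root bound. ∎

*Proof of Theorem 4.* Put
$$K=2N,\qquad\nu=\ell^4,\qquad\Delta=4(\nu+3)K,\qquad T=3\Delta,\qquad\mu=2^{-\ell^6}.$$
Define a signal $v$ of length $T$ as follows.

- Its first component equals $(3/5)^j$ at the times $N-1+jN$, $j\ge0$, and is zero elsewhere.
- Its second component is a unit impulse at time $N-2d-1$.
- For $i\ge3$, its $i$th component is a unit impulse at time $2ik$.

All the impulses in components $2,\dots,m$ occur before time $\Delta/2$.

We claim that the annihilators of $v$ form the space $\mathcal K$. The contribution $e(t)$ of the first component to $\langle v,z^t\eta\rangle$ satisfies $5e(t+N)=3e(t)$, and it is the only contribution for $t\ge\Delta$. For an annihilator, $e$ therefore vanishes identically. Write the first component of $\eta$ as $\alpha q+r$ with $\deg r<N$. If $r\ne0$ had degree $j$, its leading coefficient would equal $e(N-1-j)$. Hence $r=0$.

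No window of length $k$ contains two of the remaining impulses. They force the second component of $\eta$ to have exponents in $[N-2d,N]$, and all later components to vanish. Conversely, every element of $\mathcal K$ annihilates $v$. This proves the claim.

Let $u^\circ=z^\Delta g_1+z^{2\Delta}g_2$, take $M$ from Lemma 8 with $E'=kE$, and set
$$u=Mv+u^\circ,\qquad n=k-L.$$
These data are computable in polynomial time.

*Positive instances.* Take $\eta$ from Lemma 6(a). Let $w$ consist of the Fourier coefficients of $\eta\eta^*u^\circ/|\eta|^2$ with indices in $[0,T-1]$. These coefficients are real. For $\deg F\le T-k$, we have $\langle w,F\eta\rangle=\langle u^\circ,F\eta\rangle$, so $\eta$ annihilates $u-w$. Moreover,
$$\|w\|^2\le\int\frac{|\eta^*u^\circ|^2}{|\eta|^2}=J(\eta)+2\operatorname{Re}\int z^\Delta\frac{(\eta^*g_2)\overline{(\eta^*g_1)}}{|\eta|^2}.$$
Replacing $1/|\eta|^2$ by the polynomial $R$ of (8), with $\zeta=\eta$, changes the last integral by $2^{-\Omega(\ell^4)}$. The new integral is zero, because the factor multiplying $z^\Delta$ has exponents of modulus less than $\Delta$. Since $\beta^{10}=2^{-10\ell^3}$, we conclude that $\|w\|^2<E$.

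*Negative instances.* We prove that $u-w$ is persistently exciting of order $k$ whenever
$$\|w\|^2\le kE\qquad\text{and}\qquad\sum_{t=k-1}^{T-k}|w(t)|^2\le E.\tag{9}$$
Suppose instead that a unit-norm $\eta$ annihilates $u-w$. By Lemma 8, $\|\eta-\eta^\circ\|\le\mu$ for some nonzero $\eta^\circ\in\mathcal K$.

Put $\zeta=q\eta$, and consider the signals $z^{j\Delta+t}\zeta$ with $j\in\{1,2\}$ and $|t|\le(\nu+2)K$. They are orthogonal to $u-w$ by (2). They are also orthogonal to $v$, since their first components are multiples of $q$ and their supports miss the impulses in the other components.

The two families have disjoint supports within $[k-1,T-k]$, and each meets only its own pulse $z^{j\Delta}g_j$. Thus $w$ and $z^{j\Delta}g_j$ have the same projection onto the span of family $j$. By (9),
$$E\ge\|\Pi g_1\|^2+\|\Pi g_2\|^2.\tag{10}$$
As $J(\zeta)=J(\eta)$, Lemma 7(a) yields $J(\eta)\le16+O(\ell^{-4})$.

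The integrands of $J(\eta)$ and $J(\eta^\circ)$ are $O(1)$, and they differ by
$$O\big(|\eta-\eta^\circ|/|\eta|\big)=O\big(\sqrt k\,\mu/|\eta|\big).\tag{11}$$
Mahler's inequality states that $\|r\|\le2^N\exp\int\log|r|$ for scalar polynomials of degree at most $N$. Applied to the largest component of $\eta$, it gives $\int\log|\eta|\ge-O(N)$. Since $|\eta|\le\sqrt k$, the set where $|\eta|<\sqrt\mu$ has measure $O(N/\ell^6)=O(\ell^{-3})$. Using (11) outside this set, we get $J(\eta^\circ)\le16+\ell^{-2}$.

Lemma 6(b) now applies. Because $\|\eta^\circ\|$ is within $\mu$ of one, it shows that $|\eta^\circ|$, and hence $|\eta|$ and $|\zeta|$, lie between positive constants. We can therefore use Lemma 7(b) in (10), and (11) on the whole circle. This gives
$$E\ge J(\eta^\circ)-2^{-\Omega(\ell^4)}\ge E+\beta^{10}/20-2^{-\Omega(\ell^4)}>E,$$
a contradiction. Hence $\rho_k(u)^2\le E$ exactly when the instance is positive. ∎

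The gap in this reduction is exponentially small. Theorem 4 concerns the exact problem and does not exclude approximation schemes for fixed $m$.

## IV. Discussion and Further Results

### A. Errors-in-variables identification

When both input and output are measured with independent white Gaussian noise of equal variance, maximum likelihood identification seeks the trajectory nearest to the data [6].

**Corollary 9.** *The following problems are NP-hard for rational data.*

*(a) Given scalar signals $u,y$, an order $N$, and a bound $E$, decide whether some system (1) with at most $N$ states has a trajectory $(\hat u,\hat y)$, from any initial state, with $\|u-\hat u\|^2+\|y-\hat y\|^2\le E$. This remains NP-hard if the system must be minimal and asymptotically stable.*

*(b) Given a block Hankel matrix with $2\times1$ blocks and a bound, decide whether a matrix of the same structure without full row rank lies within that squared Frobenius distance.*

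*Proof.* Use the signal from the proof of Theorem 4 with $m=2$.

(a) Regard the first component as the output and the second as the input. By the Cayley–Hamilton theorem, every trajectory of a system with at most $N$ states has a nonzero annihilator of degree at most $N$. So negative instances admit no such trajectory within the bound.

For positive instances, the perturbed signal satisfies the difference equation of the proper transfer function $-\lambda z^{N-d}f_S/q$. Its poles have modulus $(3/5)^{1/N}<1$, and none of them is a zero of the numerator. The signal is therefore a trajectory of a minimal, asymptotically stable system of order $N$.

(b) We have $\|\mathcal H_k(w)\|_F^2=\sum_t\pi_t|w(t)|^2$, where $1\le\pi_t\le k$, and $\pi_t=k$ on $[k-1,T-k]$. Use the bound $kE$. Positive instances meet it, and any $w$ that meets it satisfies (9). ∎

### B. Many inputs

**Theorem 10.** *If $m$ is part of the instance, then approximating $\rho_k(u)$ within any constant factor is NP-hard.*

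*Proof.* We use the following result of [16], in the form used in [17]. For every constant $\kappa>1$, given sets $S_1,\dots,S_r$ covering a finite ground set and an integer $s\ge1$, it is NP-hard to distinguish two cases: some $s$ of the sets partition the ground set, or every cover needs at least $\kappa s$ sets.

Put $h=24r^3$, $p=2h+1$, $Q=4hr+1$, $K=h(Q+r)$, and $k=2K+1$. For $j\in[0,r]$, let
$$\chi_j=\sum_{|i|\le h}z^{i(Q+j)}.$$
These functions are real on the circle. For $i\ne j$, all exponents arising in the product $\chi_i\chi_j$ are distinct, so $\|\chi_i\chi_j\|^2=p^2$. The number $\Lambda=\|\chi_j^2\|^2$ does not depend on $j$, and $\Lambda\ge p^3/2$ by Cauchy–Schwarz.

Index the channels by $[0,r]\times\{1,2,3\}$, with unit vectors $e_{j,i}$. Shift annihilators so that their exponents lie in $[-K,K]$. Our signal consists of pulses with exponents in $[-3K,3K]$, centered at times $10K,20K,\dots$, and it ends $10K$ samples after the last center. Such a signal is annihilated by $\eta$ exactly when $\eta^*g=0$ for each pulse $g$.

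Let $v$ contain one pulse for each of the identities
$$\eta_{j,2}=\chi_j\eta_{j,1},\qquad\eta_{j,3}=(z^K+z^{-K})\eta_{j,1},\qquad\sum_{j:\,x\in S_j}\eta_{j,1}=\eta_{0,1},$$
where $x$ ranges over the ground set. The second identity forces $\eta_{j,1}$ to be a constant $c_j$. The annihilators of $v$ thus correspond to the vectors $c\in\mathbb R^{r+1}$ with $\sum_{j:x\in S_j}c_j=c_0$ for all $x$.

Let $u^\circ$ contain, at further centers, the pulses $\chi_j^2e_{j,2}$ and $\chi_0^3e_{j,1}$ for $j\in[1,r]$. Set $u=Mv+u^\circ$, where $M$ comes from Lemma 8 with $E'=r\Lambda$ and a value of $\mu$ chosen below.

Suppose that $s$ sets partition the ground set. Let $c_0=1$, and let $c_1,\dots,c_r$ indicate these sets. For each chosen $j$, erase the first pulse and add $-\chi_0^2e_{0,2}$ to the second. The result is annihilated, so $\rho_k(u)^2\le2s\Lambda$.

In the other case, $r\ge\kappa s$. Suppose that $\|w\|^2\le r\Lambda$ and a unit-norm $\eta$ annihilates $u-w$. Let $\eta^\circ$ be an annihilator of $v$ within $\mu$ of $\eta$, with vector $c$. Testing the pulses of $u^\circ$ by (2), on disjoint supports, gives
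$$\|w\|^2\ge\sum_{j=1}^r\left(\frac{\langle\chi_j^2e_{j,2},\chi_j\eta\rangle^2}{\|\chi_j\eta\|^2}+\frac{\langle\chi_0^3e_{j,1},\chi_0\eta\rangle^2}{\|\chi_0\eta\|^2}\right).$$
At $\eta^\circ$, both inner products equal $\Lambda c_j$. Also, $\|\eta^\circ\|^2=(p+3)|c|^2$ and
$$p|c|^2\le\|\chi_j\eta^\circ\|^2\le\Lambda c_j^2+(p^2+5p)|c|^2\le\Lambda\big(c_j^2+4|c|^2/p\big).$$
The denominators are thus bounded away from zero, and all norms involved are polynomial in $p$. If $\mu$ is a sufficiently small fixed negative power of $p$, replacing $\eta$ by $\eta^\circ$ changes the sum by at most $\Lambda/2$. Hence
$$\frac{\|w\|^2}\Lambda+\frac12\ge\sum_{j=1}^r\frac{c_j^2}{c_j^2+4|c|^2/p}+\frac{|c|^2-c_0^2}{c_0^2+4|c|^2/p}.$$

The last term is at most $2r$, which implies $|c|^2\le6rc_0^2$. The sets with $|c_j|\ge|c_0|/r$ form a cover, and each contributes at least $1/2$ to the sum. Consequently $\rho_k(u)^2\ge(\kappa-1)s\Lambda/2$. This also holds if no such $w$ exists, since $r\ge\kappa s$. As $\kappa$ is arbitrary, the theorem follows. ∎

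### C. Single-input case

Under amplitude bounds, hardness holds for one input, even at the shortest length that a universal input can have. The next result is a Hankel counterpart of [8], [9]. We embed a graph by means of integers with distinct pairwise sums, a device used for circulant graphs in [18].

**Theorem 11.** *Let $m=1$ and $T=2k-1$, where $k=n+L$. Given an integer input $u$ and an integer $\gamma$, it is coNP-hard to decide whether $u+w$ is universal for all $w$ with $\max_t|w(t)|\le\gamma$. This holds even if all the integers are bounded by a polynomial in $T$.*

*Proof.* We reduce from deciding whether a simple graph on $[1,r]$ with edge set $\mathcal E$ has a cut of size at least $s$, where $1\le s\le|\mathcal E|$ [14]. The integers $t_a=a+2ra^2$, $a\in[1,r]$, have the property that $t_a+t_b$ determines $\{a,b\}$.

Put $N=4t_r+2$ and $k=N+1$. Let $h_{N-1}=1$, let $h_{t_a+t_b}=-1$ for $\{a,b\}\in\mathcal E$, and let all other $h_t$ be zero. Set $G=(h_{i+j})_{i,j=0}^{N-1}$.

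Reversing the columns of $G$ gives $I-Z$, where $Z$ is an upper triangular Toeplitz matrix with entries in $\{0,1\}$ and $Z^2=0$. Therefore $G^{-1}$ is a Hankel matrix $(g_{i+j})$ with entries in $\{0,1\}$, and $g_t=0$ for $t<N-1$.

Let $e\in\mathbb R^N$ indicate the indices other than $t_1,\dots,t_r$. Define
$$b=2NG^{-1}e-e,\qquad Q(x)=(b+x)^\top G(b+x),\qquad Q_0=4N^2e^\top G^{-1}e.$$
For $\max_i|x_i|\le1$, write $x-e=x'-y$, where $x'$ is supported on the $t_a$ and $y\ge0$ is supported on the other indices. Then
$$Q(x)=Q_0+(x'-y)^\top G(x'-y)-4N\|y\|_1\le Q_0+x'^\top Gx',$$
with equality when $y=0$. Since $x'^\top Gx'=-2\sum_{\{a,b\}\in\mathcal E}x_{t_a}x_{t_b}$ is multilinear, the maximum of $Q$ over this box is $Q_0-2|\mathcal E|+4s^*$, where $s^*$ is the largest cut size. Put $\theta=Q_0-2|\mathcal E|+4s-2$. Then $\max Q-\theta$ is at least $2$ if $s^*\ge s$, and at most $-2$ otherwise.

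Define
$$u(0)=1+\theta/M,\qquad u(1+i)=b_i\ \ (i\in[0,N-1]),\qquad u(2+t)=Mg_t\ \ (t\in[N-1,2N-2]).$$
For $\max_t|w(t)|\le1$ and $x_i=w(1+i)$, we have
$$\mathcal H_k(u+w)=\begin{bmatrix}u(0)+w(0)&(b+x)^\top\\ b+x&MG^{-1}+R\end{bmatrix},$$
where $b+x$ and $R$ have entries of size $O(N^2)$.

Take $M=C_0N^{10}$ for a sufficiently large absolute integer $C_0$. The lower right block is then invertible, and its inverse is within $O(N^5/M^2)$ of $G/M$ in spectral norm. Its Schur complement is therefore
$$1+w(0)+\frac{\theta-Q(x)+\xi}M,\qquad|\xi|\le1.$$
If $s^*<s$, this is always positive. If $s^*\ge s$ and $x$ maximizes $Q$, it changes sign as $w(0)$ moves from $-1$ to $1$. Thus a singular matrix occurs exactly when $s^*\ge s$. Multiplying $u$ by $M$, taking $\gamma=M$, and applying Proposition 1 completes the proof. ∎

### D. A convex test that is necessary up to a polynomial factor

The exponential loss in Example 3 can be avoided. For a symmetric matrix $Y$ of size $T-k+1$, let $\mathcal T(Y)$ be the $k\times k$ Toeplitz matrix with entries
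$$\mathcal T(Y)_{ij}=\sum_{s+i=t+j}Y_{st}.$$
If $F$ has coefficient vector $y$, then
$$\langle u,F\eta\rangle=\eta^\top\mathcal H_k(u)y,\qquad\|F\eta\|^2=\eta^\top(\mathcal T(yy^\top)\otimes I_m)\eta.\tag{12}$$

**Theorem 12.** *Let $m\ge1$, $k\le T$, and $\gamma>0$. Consider the linear matrix inequality*
$$Y\succeq0,\qquad\mathcal H_k(u)Y\mathcal H_k(u)^\top-\gamma^2\,\mathcal T(Y)\otimes I_m\succ0.\tag{13}$$
*If (13) is feasible, then $\rho_k(u)>\gamma$. If it is infeasible, then $\rho_k(u)\le25T\sqrt{mk}\,\gamma$.*

*Proof.* If $\eta\ne0$ annihilates $u-w$, then $\langle u,F\eta\rangle^2\le\|w\|^2\|F\eta\|^2$ whenever $\deg F\le T-k$. Summing over a rank-one decomposition of $Y$ and using (12) contradicts (13) if $\|w\|\le\gamma$.

For the second claim we use Gaussian rounding, in the spirit of [19]. If (13) is infeasible, separation from the positive definite cone gives a nonzero $X\succeq0$ whose inner product with the second matrix in (13) is nonpositive for every $Y\succeq0$. Let $\eta$ have centered Gaussian coefficients with covariance $X$, and put $S=\mathbb E|\eta|^2$ on the circle. By (12),
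$$\mathbb E\langle u,F\eta\rangle^2\le\gamma^2\int|F|^2S\qquad(\deg F\le T-k).$$

Choose a basis $(F_j)$ of these polynomials that is orthonormal with respect to the weight $S$. The vector $(\langle u,F_j\eta\rangle)_j$ has a covariance matrix of norm at most $\gamma^2$ and rank at most $mk$. By Markov's inequality, with probability at least $2/3$,
$$\langle u,F\eta\rangle^2\le3mk\gamma^2\int|F|^2S\quad\text{for all such }F.\tag{14}$$

A centered Gaussian vector $\xi$ with $\mathbb E|\xi|^2=1$ satisfies $\mathbb E\exp(-s|\xi|^2)\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2\delta)$ gives $\mathbb P(|\xi|^2<\delta)\le\sqrt{\mathrm e\delta}$.

Set $\delta=1/(36\mathrm eT^2)$. The set where $|\eta|^2<\delta S$ has expected normalized measure at most $1/(6T)$. With probability at least $2/3$, its measure is therefore at most $1/(2T)$. Since $|F|^2S=\mathbb E|F\eta|^2\le T\int|F|^2S$ pointwise, we then have
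$$\|F\eta\|^2\ge\frac\delta2\int|F|^2S\quad\text{for all such }F.\tag{15}$$

Choose $\eta\ne0$ satisfying (14) and (15), and let $w$ be the projection of $u$ onto $\{F\eta:\deg F\le T-k\}$. Then $\eta$ annihilates $u-w$, and
$$\|w\|^2\le6mk\gamma^2/\delta<625\,T^2mk\,\gamma^2.\qquad∎$$

The proof also produces an errors-in-variables model. With probability at least $1/3$, a Gaussian sample $\eta$ defines a difference equation whose misfit is at most $25T\sqrt{mk}\,\gamma$.

## V. Numerical Examples

Both examples follow directly from the formulas above.

**Example 13.** To illustrate the selection in Lemma 5, take $d=2$ and $(a_1,\dots,a_4)=(0.01,0.02,0.03,0.04)$. All sixteen polynomials $f_S$ have the same modulus on the circle. For $S=\{1,2\}$, $\{1,3\}$, and $\{1,4\}$, their constant coefficients are $1.00210024$, $1.00240024$, and $1.00250024$. The largest belongs to the balanced split $1+4=2+3$.

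**Example 14.** Take $k=41$ in Example 3, so that $T=819$. The radius exceeds $20$, but the least singular value of $\mathcal H_k(u)$ is below $10^{-16}$. By Theorem 12, the inequality (13) is feasible for $\gamma=10^{-4}$. It thus certifies an error more than twelve orders of magnitude larger than the singular value test does.

## VI. Conclusions

Universality is decided by a rank test. Its robust counterpart is coNP-hard for any fixed $m\ge2$ under energy bounds, and for $m=1$ under amplitude bounds. The first of these results also establishes NP-hardness of exact errors-in-variables identification for single-input single-output systems. For an unrestricted number of inputs, constant-factor approximation of the radius is NP-hard, while a linear matrix inequality bounds it within a polynomial factor.

Our reduction for the Euclidean norm uses two channels in an essential way, and the scalar case remains open. It is also open whether the radius admits an approximation scheme for fixed $m$, and how far the factor in Theorem 12 can be reduced.
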